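\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{{\sf T}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bh{\mathbf{h}}
\def\bC{\mathbf{C}}
\def\Cov{\operatorname{Cov}}

\title{Identifiability of Brain Age in an Additive Trajectory Model and Application to Brain Age Prediction without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brain age is never observed. It is estimated by models trained on chronological age, and it has remained unclear what an optimal estimate would be. We show that cross-sectional data determine the answer in a nonparametric additive model. The anatomical features are the sum of a point on an unknown analytic aging trajectory, an arbitrary shift for each cohort, and baseline variation. The baseline is independent of brain age and has the same, otherwise arbitrary, distribution in all cohorts. We assume that a known linear summary of the features is monotone along the trajectory, that brain age has a density, and that the aging term has an exponential moment. If the trajectory is aperiodic and does not lie in a plane, then two cohorts with different brain age distributions determine the whole model up to translations and a change of time scale. Calibration on healthy controls over an interval of ages fixes the scale. The statement is false for planar trajectories. The proof reduces deconvolution with unknown noise to Lie's problem of surfaces that are sums of two curves in two ways. Under the same hypotheses, the optimal brain age gap, the true error of any predictor, and the regional profile of accelerated aging are determined by the distribution of the data. By contrast, the accuracy of least squares on chronological age does not determine even the sign of the correlation between its brain age gap and the true one.
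\end{abstract}

\section{Introduction}

A brain age model is trained to predict chronological age from anatomical features, such as the cortical thickness of $m$ regions. Its bias-corrected residual, the brain age gap or $\Delta$-Age, is then read as a measure of accelerated aging. The quantity of interest is thus the error that training tries to remove, and there is no label against which to check it.

Sihag, Mateos, McMillan and Ribeiro~\cite{sihag23} made this difficulty concrete with coVariance neural networks (VNNs)~\cite{sihag22}. Their regional profiles of Alzheimer's disease (AD) survived a change of brain atlas even when accuracy on chronological age did not. A network with a more flexible readout lowered the mean absolute error from $5.72$ to $4.26$ years, while the effect size of $\Delta$-Age in AD fell from $0.797$ to $0.384$. They argued that brain age should be decoupled from chronological age prediction, and they left open how optimal brain age prediction should be defined.

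A definition requires a target, and a latent target is useful only if the data determine it. The obstacle is baseline variation. A thin cortex may have aged quickly or may always have been thin, and there is evidence that conventional $\Delta$-Age largely reflects early-life factors~\cite{vidal}. The distribution of the baseline is unknown, and its coordinates are correlated across the cortex. This paper shows that the geometry of the aging trajectory can separate the two sources of variation. For example, it is enough that the regions thin along logistic curves of a common width with at least three different onsets.

\medskip\noindent
{\bf Contributions:} The results concern the additive model of Section~\ref{sec:model}, with Assumptions A1--A3.
\begin{itemize}
\item[-] {\bf Identifiability of brain age:} If the trajectory is non-planar and aperiodic, two cohorts with different brain age distributions determine the trajectory, these distributions, the cohort shifts and the baseline distribution, up to translations and a change of time scale (Theorem~\ref{thm:main}). Non-planarity cannot be dropped (Theorem~\ref{thm:planar}). A stronger condition on tangent spaces gives a version with several modes of aging (Theorem~\ref{thm:modes}).
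\item[-] {\bf Brain age prediction:}
\begin{itemize}
\item[a)] Under the hypotheses of Theorem~\ref{thm:main}, the part of a group difference that is due to accelerated aging is identified region by region. With calibration, so are the optimal $\Delta$-Age and the true error of any predictor (Corollary~\ref{cor:opt}). The target is the same in every atlas that preserves the hypotheses (Corollary~\ref{cor:atlas}).
\item[b)] For least squares, every level of accuracy on chronological age is compatible with a $\Delta$-Age that is the best linear score, uncorrelated with the true gap, or negatively correlated with it (Proposition~\ref{prop:acc}).
\item[c)] An estimator that needs only a finite variance from the baseline is consistent on compact identifiable families. In smooth finite-dimensional families it has rate $n^{-1/2}$ on a dense open set of parameters (Theorem~\ref{thm:est}).
\end{itemize}
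\end{itemize}

\noindent
{\bf Related Literature.}
The theory of VNNs concerns the stability and transferability of a given network; see~\cite{sihag26} for a recent account. Work on attribution likewise explains the output of a given age predictor~\cite{scheffel}. How tightly such a predictor should fit has been debated in~\cite{bashyam,butler}. Sluiskes et al.~\cite{sluiskes} showed that standard cross-sectional predictors, including that of Klemera and Doubal~\cite{kd}, rest on an untestable assumption: the association of a marker with chronological age must reflect its association with the gap. We leave the mean trend with age free and rely on a different structure. Smith, Miller and Nichols~\cite{smith} use the growth with age of the variance of $\Delta$-Age to separate ongoing aging from baseline effects.

The closest model is that of Pierson et al.~\cite{pierson}, in which a nonlinear function of latent biological ages is added to age-independent variation. They prove identifiability for order-isomorphic functions when the distributions of the aging rates and of the baseline are known, and they conjecture that the latter need not be. Here both are unknown and each cohort may be shifted. Our conditions on the trajectory differ from theirs, so we do not settle their conjecture as stated.

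Unknown noise has been handled in statistics by splitting it into independent parts. Schennach~\cite{schennach} identifies a regression on ``age plus an independent gap'' from two outcomes with independent errors. Gassiat, Le Corff and Leh\'ericy~\cite{gassiat} identify a signal from one sample when the noise consists of two independent blocks, and~\cite{capitao} estimates its support. These results do not require analytic curves, but they do not cover a baseline with arbitrary dependence. Two tools in our proof are borrowed. The baseline is eliminated by the cross relation of multichannel blind deconvolution~\cite{xu}. The moment computation in Lemma~\ref{lem:lie} is the classical route to the converse of Abel's theorem, which originates in Lie's work on surfaces of double translation; see~\cite{griffiths,henkin,pereira}.

\section{Identifiability of Brain Age}

\subsection{Motivation}

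Suppose first that aging is linear, so that an individual of brain age $B$ has features $\bx=B\mathbf v+\bz$ with baseline $\bz$. If $\bz$ is a nondegenerate Gaussian vector, a Gaussian component along $\mathbf v$ can be moved from $\bz$ into $B$ without changing $\bx$. No amount of data can then tell how much of the variation along $\mathbf v$ is aging. This exchange works because the sum of a line with itself is again a line. The sum of a bent curve with itself is two-dimensional, which suggests that regions aging at different times could break the ambiguity.

\subsection{Model}\label{sec:model}

Each individual is observed once and belongs to a known \emph{cohort} $c$. A cohort may be specified by chronological age, diagnosis, sex, scanner, or any combination of these. The features $\bx\in\R^m$ in cohort $c$ are
\begin{align}\label{model}
\bx=g(B)+\bh_c+\bz .
\end{align}
Here $B$ is the brain age, $g$ is the aging trajectory, and $\bz$ is the baseline together with measurement noise. The deterministic shifts $\bh_c\in\R^m$ are arbitrary. They absorb scanner offsets, birth cohort effects, and mean effects of disease that are not aging. We fix a known vector $\ell\in\R^m$, for instance the one for which $\ell^\T\bx$ is minus the mean thickness, and assume the following.
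\begin{itemize}
\item[{\bf A1.}] The map $g:J\to\R^m$ is real analytic on an open interval $J$, and $\ell^\T g'(b)>0$ on $J$.
\item[{\bf A2.}] In each cohort, $B$ has a density on $J$ and $\E\, e^{\epsilon\|g(B)\|}<\infty$ for some $\epsilon>0$.
\item[{\bf A3.}] In each cohort, $\bz$ is independent of $B$, and its distribution does not depend on the cohort.
\end{itemize}
Everything except $\ell$ is unknown. The densities in A2 need not be smooth or related across cohorts, and the moment condition is automatic for bounded $g$. The baseline needs no moments, no density and no independence between regions.

We call $S=\ell^\T g(B)$ the \emph{stage}. By A1, $g(B)=G(S)$ for an analytic map $G$ with $\ell^\T G(s)=s$. We continue $G$ analytically to the largest possible open interval $K$ and write $\Gamma=G(K)$.

\begin{definition}[Non-planar and aperiodic trajectories]
The trajectory is \emph{non-planar} if $\Gamma$ lies in no two-dimensional affine plane. It is \emph{aperiodic} if no nonzero translation carries an arc of $\Gamma$ onto an arc of $\Gamma$.
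\end{definition}

Aperiodicity excludes helices, on which aging by one full turn looks like a cohort shift. It holds for every non-planar $g$ that is a rational function of $b$ or of $e^{b/w}$. Indeed, $\Gamma$ then lies on an irreducible algebraic curve. A nonzero translation matching two arcs preserves this curve, which therefore meets a line infinitely often and must be that line. In particular, consider a cascade of sigmoids in the spirit of~\cite{jack},
\begin{align}\label{cascade}
[g(b)]_j=-\frac{u_j}{1+e^{-(b-b_j)/w}},\qquad u_j>0,\ w>0 .
\end{align}
It is non-planar and aperiodic as soon as three onsets $b_j$ are distinct, because the corresponding rational functions have distinct poles.

The unit of brain age is a convention, which we fix as follows.

\begin{definition}[Calibration]
A model is \emph{calibrated} if, for every $a$ in a given open interval, the healthy controls of chronological age $a$ form a cohort in which $a$ is the unique median of $B$.
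\end{definition}

\subsection{Identifiability from Two Cohorts}

\noindent{\bf Informal Problem Statement.} Can two different accounts of who has aged faster produce the same cross-sectional data?

\smallskip\noindent{\bf Formal Problem Statement.} Call two models $(g,B,\bh,\bz)$ and $(\tilde g,\tilde B,\tilde\bh,\tilde\bz)$ \emph{indistinguishable} if they give $\bx$ the same distribution in every cohort. Changing the time scale, or moving constant vectors between the terms of~\eqref{model}, produces an indistinguishable model. We ask when there are no others.

\begin{theorem}[Identifiability of brain age]\label{thm:main}
Consider a model satisfying A1--A3 whose trajectory is non-planar and aperiodic. Suppose that the distribution of $B$ differs between some two cohorts. Let $(\tilde g,\tilde B,\tilde\bh,\tilde\bz)$ be any indistinguishable model satisfying A1--A3. Then there are vectors $d,d'\in\R^m$ and a strictly increasing analytic function $\tau$, defined on an open interval that contains $B$ almost surely in every cohort, such that in every cohort $c$
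\begin{align}\label{concl}
\tilde B\overset{\rm law}{=}\tau(B),\qquad \tilde g\circ\tau=g-d,\qquad \tilde\bz\overset{\rm law}{=}\bz+d',\qquad \tilde\bh_c=\bh_c+d-d' .
\end{align}
If both models are calibrated, then $\tau$ is the identity, and $(B,\bx)$ has the same joint distribution under both models in every cohort.
\end{theorem}
\begin{proof} See Appendices~\ref{app:lie} and~\ref{app:main}. \end{proof}

The competing trajectory is allowed to be planar, periodic or straight. Since the shifts are arbitrary, the cohort means are of no use in identifying $B$. The information lies entirely in how the shape of the distribution changes between cohorts. For bounded trajectories the theorem also tolerates Gaussian noise with an arbitrary covariance matrix in each cohort (Remark~\ref{rem:gauss} in Appendix~\ref{app:main}).

The motivation above might suggest that any bending is enough. It is not.

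\begin{theorem}[Failure in the plane]\label{thm:planar}
For every $\varepsilon\in(0,1/2)$ there are two indistinguishable models with $m=2$ that satisfy A1--A3 and have the following properties. The trajectories are parabolas that are not translates of each other. There are two cohorts of different ages, the shifts vanish, and $B$ is Gaussian and centered at the age. Within each cohort, the squared correlation between $B$ and the first feature is $1-\varepsilon$ in one model and $\varepsilon$ in the other. The same two parabolas also carry a pair of indistinguishable calibrated models.
\end{theorem}
\begin{proof} See Appendix~\ref{app:planar}. \end{proof}

Parabolas are aperiodic, so three is the least dimension of the trajectory's affine span for which Theorem~\ref{thm:main} holds.

\begin{tcolorbox}[colback=white,title={Mathematical Foundations of Identifiability}]
\small
Let $\nu_c$ and $\tilde\nu_c$ be the distributions of the aging term in two indistinguishable models. Eliminating the baseline gives $\nu_1*\tilde\nu_2=\nu_2*\tilde\nu_1$ up to a shift. Both sides live on the surface $\Gamma+\tilde\Gamma$, so almost every point is a sum of a point of $\Gamma$ and a point of $\tilde\Gamma$ in two coupled ways. If the two ways always use the same point of $\Gamma$, the cohorts have the same brain age distribution. If they exchange the summands, the two curves are translates. The remaining possibility is a surface of double translation in the sense of Lie. Such surfaces exist, but the four generating arcs then obey one algebraic relation with prescribed signs. Here two arcs of the same analytic curve would need opposite signs, which analytic continuation forbids.
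\end{tcolorbox}

\subsection{Several Modes of Aging}

The argument extends to a stage $S\in\R^k$ under a stronger geometric condition. Fix a linear map $L:\R^m\to\R^k$. Call an analytic map $G:\R^k\to\R^m$ \emph{free} if $LG(s)=s$ and the tangent spaces $\operatorname{range}DG(s)$ at any $k+3$ distinct points are linearly independent. For example, the map listing all monomials of degrees $1,\dots,2k+5$ is free, since polynomials of that degree can have arbitrary gradients at $k+3$ points.

\begin{theorem}[Identifiability of $k$ modes]\label{thm:modes}
Consider two indistinguishable models of the form $\bx=G(S)+\bh_c+\bz$. In both, assume that $G$ is free, that A3 holds, and that in each cohort $S$ has a density and $G(S)$ has an exponential moment. If the distribution of $S$ differs between some two cohorts, then there are $d,d'$ such that $\tilde G(s)=G(s+Ld)-d$, the vector $\tilde S$ has the distribution of $S-Ld$ in every cohort, and the last two relations in~\eqref{concl} hold.
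\end{theorem}
\begin{proof} See Appendix~\ref{app:modes}. \end{proof}

\section{Application: Brain Age Prediction}

\subsection{Optimal $\Delta$-Age and Regional Profiles}

Write $\E_c$ for expectation in cohort $c$. In a cohort of chronological age $a$, the true gap is $B-a$, and its best predictor in mean square is
\begin{align}
\Delta^\star(\bx)=\E_c[B\mid\bx]-a .
\end{align}
We take this as the definition of the optimal $\Delta$-Age. For an AD cohort and a cohort of healthy controls (HC), the mean difference in anatomy splits as
\begin{align}\label{split}
\E_{\sf AD}\bx-\E_{\sf HC}\bx=\mathbf p+(\bh_{\sf AD}-\bh_{\sf HC}),\qquad \mathbf p=\E_{\sf AD}\,g(B)-\E_{\sf HC}\,g(B).
\end{align}
The entry $[\mathbf p]_j$ is the change in region $j$ that is due to accelerated aging.

\begin{corollary}\label{cor:opt}
Under the hypotheses of Theorem~\ref{thm:main}, the distributions of $\bx$ in the cohorts determine both terms of~\eqref{split}. Among calibrated models, and in any cohort where $B$ has finite variance, they also determine $\Delta^\star$ and the error $\E_c(f(\bx)-B)^2$ of every predictor $f$ with finite variance.
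\end{corollary}
\begin{proof}
The vectors $d,d'$ in~\eqref{concl} cancel in both terms of~\eqref{split}. The other quantities are functions of the joint distribution of $(B,\bx)$.
\end{proof}

The first assertion does not use chronological age. The second means that a VNN, or any other architecture, can in principle be trained and evaluated against brain age itself. When the anatomical covariance matrix $\bC_c$ exists and is invertible, the best affine predictor is
\[
\E_cB+\Cov_c(B,g(B))\,\bC_c^{-1}(\bx-\E_c\bx).
\]
This is a coVariance filter with frequency response $1/\lambda$, followed by a linear readout whose weights are identified by Theorem~\ref{thm:main}.

\subsection{Transferability across Atlases}

Let $\bx$ now be the vertex-level data. An atlas is a linear map $\Pi$ with $\ell_\Pi^\T\Pi=\ell^\T$ for some vector $\ell_\Pi$. Parcel averaging has this property when $\ell$ gives the area-weighted mean.

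\begin{corollary}\label{cor:atlas}
Consider a calibrated model satisfying A1--A3. Every atlas $\Pi$ for which $\Pi g$ is non-planar and aperiodic identifies the same distribution of $B$ in each cohort. It identifies the regional profile $\Pi\mathbf p$.
\end{corollary}
\begin{proof}
The data $\Pi\bx=\Pi g(B)+\Pi\bh_c+\Pi\bz$ satisfy A1--A3 with the vector $\ell_\Pi$ and the same $B$. Calibration supplies cohorts with different distributions of $B$, so Theorem~\ref{thm:main} applies.
\end{proof}

For the cascade~\eqref{cascade}, only the non-planarity of $\Pi g$ has to be checked. Two atlases need not be nested, and their covariance matrices need not be close, in contrast with the transferability theorem of~\cite{sihag23}. What transfers here is the target. The individual predictions $\E_c[B\mid\Pi\bx]$ still depend on how much information the atlas retains.

\subsection{The Role of Chronological Age}

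Let the cohorts be indexed by a random chronological age $A$. Assume A1--A3, $m\ge2$, that $A$, $B$, $g(B)$ and $\bz$ have finite variances, and that $A$ is not constant. Put $\mathbf r=\bx-\E[\bx\mid A]$ and assume that $\bC=\Cov(\mathbf r)$ is invertible. Let $\rho^\star$ be the largest correlation of a linear score $\mathbf w^\T\mathbf r$ with the true gap $B-A$. It does not depend on the shifts, and the choice $\mathbf w=\ell$ shows that $\rho^\star>0$.

\begin{proposition}[Accuracy does not determine validity]\label{prop:acc}
Fix $g$ and the distribution of $(A,B,\bz)$ as above. For any $R^2\in(0,1)$ and $\rho\in[-\rho^\star,\rho^\star]$, there are shifts for which the population least squares regression of $A$ on $\bx$ has coefficient of determination $R^2$, and its bias-corrected $\Delta$-Age has correlation $\rho$ with $B-A$.
\end{proposition}
\begin{proof}
The unit sphere is connected and symmetric, so some $\mathbf w\neq0$ gives $\mathbf w^\T\mathbf r$ correlation $\rho$ with $B-A$. Take $\bh_a=\eta a\bC\mathbf w-\E[g(B)\mid A=a]$ with $\eta>0$. Then $\bx=\eta A\bC\mathbf w+\mathbf r+\E\bz$. With $V=\operatorname{Var}A$ and $q=\eta^2V\mathbf w^\T\bC\mathbf w$, we have $\Cov(\bx)\mathbf w=(1+q)\bC\mathbf w$ and $\Cov(\bx,A)=\eta V\bC\mathbf w$. The regression vector is therefore $\eta V\mathbf w/(1+q)$, and $R^2=q/(1+q)$ takes every value in $(0,1)$ as $\eta$ varies. Bias correction removes the linear trend in $A$ and leaves a positive multiple of $\mathbf w^\T\mathbf r$.
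\end{proof}

This elementary fact is a quantitative form of the objection in~\cite{sluiskes}. Together with Corollary~\ref{cor:opt}, it gives a precise meaning to the decoupling advocated in~\cite{sihag23}: the quality of $\Delta$-Age is determined by the data, but not by the fit to chronological age.

\section{Methods: Estimation from Samples}

Suppose that we have $n$ independent observations from each of two cohorts. Let $\Theta$ be a compact metric space. Each $\theta\in\Theta$ specifies a non-planar aperiodic trajectory and two different distributions of $B$, satisfying A1 and A2. Let $\psi_c^\theta(\omega)$ be the characteristic function of $g(B)-\E_cg(B)$. We assume that it is jointly continuous in $(\omega,\theta)$ and that $\theta\mapsto(\psi_1^\theta,\psi_2^\theta)$ is injective, so that no model is listed twice.

Let $\hat\varphi_c$ be the empirical characteristic function of cohort $c$ after subtracting its sample mean. Following the use of Fourier contrasts in~\cite{gassiat}, let $\hat\theta$ be a measurable minimizer of
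\begin{align}\label{contrast}
\hat M(\theta)=\big\|\hat\varphi_1\psi_2^\theta-\hat\varphi_2\psi_1^\theta\big\|,
\end{align}
where the norm is that of $L^2$ for the uniform distribution on the unit ball of $\R^m$. Neither the baseline nor the shifts are modeled.

\begin{theorem}[Estimation]\label{thm:est}
Let the data follow~\eqref{model} with parameter $\theta_0\in\Theta$, where $\bz$ satisfies A3 and $\E\|\bz\|^2<\infty$. Then $\hat\theta\to\theta_0$ in probability. Suppose also that $\Theta$ is a closed Euclidean ball and that $\nabla_\theta\psi^\theta_c(\omega)$ exists and is jointly continuous. Then, for each distribution of $\bz$, we have $\E\|\hat\theta-\theta_0\|={\cal O}(n^{-1/2})$ for every $\theta_0$ in a dense open subset of $\Theta$. The constant depends on the family, on $\theta_0$ and on $\bz$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:est}. \end{proof}

\section{Discussion}

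In the additive model, the absence of labels does not leave brain age undefined. When regions age on sufficiently different schedules, two cohorts separate aging from baseline anatomy, however the baseline is correlated. Chronological age is needed only to express the result in years.

The results have clear limits. Independence of baseline and brain age is a substantive assumption, and selective survival could violate it. Analyticity is used throughout the proof. Identifying a latent variable does not show that it predicts clinical outcomes, and we report no experiments. We prove no rate for infinite-dimensional families, and the sample sizes needed near a planar trajectory may be large. Finally, all cohorts in Theorem~\ref{thm:planar} are mixtures of two distributions. We do not know whether three linearly independent brain age distributions identify every aperiodic planar trajectory.

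\appendix

\section{Surfaces of Translation}\label{app:lie}

A \emph{normalized curve} is an analytic map $G:K\to\R^m$ with $\ell^\T G(s)=s$, on its maximal open interval $K$. Its translates are the normalized curves $G^d(s)=G(s+\ell^\T d)-d$. Two normalized curves that agree on an interval are equal. If $G$ is aperiodic, then $G^d=G^{d'}$ implies $d=d'$. We call $G$ \emph{straight} if $G'$ is constant. We use repeatedly that a nonzero real analytic function on a connected open set has a zero set that is nowhere dense and has measure zero.

\begin{lemma}\label{lem:lie}
Let $G$ be a non-planar aperiodic normalized curve, and let $\tilde G$ be a normalized curve on $\tilde K$ that is not straight. Let $U\subset K\times\tilde K$ be an open rectangle on which $G'(s)\ne\tilde G'(\tilde s)$. Suppose that an analytic map $\Psi=(t,\tilde t):U\to K\times\tilde K$ and a vector $e$ satisfy
\begin{align}\label{double}
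G(s)+\tilde G(\tilde s)=G(t)+\tilde G(\tilde t)+e\qquad\text{on }U.
\end{align}
Then one of the following holds on $U$:
\begin{itemize}
\item[(i)] $t=s$;
\item[(ii)] $\tilde G=G^d$ for some $d$, $e=0$, and $(t,\tilde t)=(\tilde s+\ell^\T d,\ s-\ell^\T d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating~\eqref{double}, with subscripts for partial derivatives, gives
\begin{align}\label{tang}
G'(s)=t_s\,G'(t)+\tilde t_s\,\tilde G'(\tilde t),\qquad
\tilde G'(\tilde s)=t_{\tilde s}\,G'(t)+\tilde t_{\tilde s}\,\tilde G'(\tilde t).
\end{align}
All four tangent vectors lie in the hyperplane $\ell^\T v=1$. Hence $t_s+\tilde t_s=t_{\tilde s}+\tilde t_{\tilde s}=1$, and the two left-hand sides, being distinct, are linearly independent. It follows that $\Psi$ is a local diffeomorphism, that $G'(t)\neq\tilde G'(\tilde t)$, and that the four tangent vectors lie on one affine line.

\smallskip\noindent{\bf Case 1: $\tilde t_s\equiv0$ or $t_{\tilde s}\equiv0$.}
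If $\tilde t_s\equiv0$, then $G'(s)=G'(t)$. Differentiating in $\tilde s$ gives $G''(t)t_{\tilde s}=0$. Since $G$ is not straight and $\Psi$ is open, $t_{\tilde s}\equiv0$. In the same way, $t_{\tilde s}\equiv0$ gives $\tilde G'(\tilde s)=\tilde G'(\tilde t)$ and then $\tilde t_s\equiv0$. Thus $t=t(s)$ and $\tilde t=\tilde t(\tilde s)$. Separating variables in~\eqref{double} shows that $G(s)-G(t(s))$ is constant. The constant is zero by aperiodicity, which gives (i).

\smallskip\noindent{\bf Case 2: $t_s\equiv0$ or $\tilde t_{\tilde s}\equiv0$.}
Now $G'(s)=\tilde G'(\tilde t)$ or $\tilde G'(\tilde s)=G'(t)$, and the same argument shows that both derivatives vanish. Thus $t=t(\tilde s)$ and $\tilde t=\tilde t(s)$, and
\[
G(s)-\tilde G(\tilde t(s))=G(t(\tilde s))-\tilde G(\tilde s)+e
\]
is a constant $d$. The left side gives $\tilde G=G^d$, and the right side gives $\tilde G=G^{d-e}$. Hence $e=0$, and applying $\ell^\T$ gives (ii).

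\smallskip\noindent{\bf Case 3: none of the four derivatives vanishes identically.}
We derive a contradiction in three steps.

\emph{Step 1: four arcs transversal to a line.} By~\eqref{tang}, the four tangent vectors are distinct at some point of $U$. Choose a linear map $\pi:\R^m\to\R^2$ that keeps them distinct there, such that $\gamma=\pi G'$ does not lie in a line and $\tilde\gamma=\pi\tilde G'$ is not constant. A generic $\pi$ works, because non-planarity gives three affinely independent values of $G'$. Consider the analytic functions
\[
\det\big(\gamma'(s),\,\tilde\gamma(\tilde s)-\gamma(s)\big),\qquad
\det\big(\tilde\gamma'(\tilde s),\,\tilde\gamma(\tilde s)-\gamma(s)\big)
\]
on $K\times\tilde K$. If the first vanished identically, every tangent line of $\gamma$ would pass through two fixed distinct values of $\tilde\gamma$. If the second did, $\gamma$ would lie on a tangent line of $\tilde\gamma$. Either way $\gamma$ would lie in a line, so neither vanishes identically.

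Since $\Psi$ is a local diffeomorphism, we can choose a base point of $U$ at which the four projected points are distinct and both determinants are nonzero at $(s,\tilde s)$ and at $(t,\tilde t)$. Choose affine coordinates $(x,y)$ on $\R^2$ in which the line through these four points is $x=0$. Write
\[
(r_1,r_2,r_3,r_4)=(s,\tilde s,t,\tilde t),\qquad(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4)=(1,1,-1,-1).
\]
Let $(x_i,y_i)$ be the coordinate functions of $\gamma$ for $i=1,3$, and of $\tilde\gamma$ for $i=2,4$. At the base values $r_i^0$ we have $x_i=0$ and $x_i'\ne0$, and the four values $y_i$ are distinct.

\emph{Step 2: polynomial moments.} For $(u,v)$ near $0$, the equation $x_i(r)=u\,y_i(r)+v$ has a unique solution $r_i(u,v)$ near $r_i^0$. It is analytic and satisfies $\partial_ur_i=y_i\,\partial_vr_i$, where $y_i$ stands for $y_i(r_i)$. The four tangent vectors are collinear at every point of $U$, so uniqueness gives $(r_3,r_4)=\Psi(r_1,r_2)$. Applying $\ell^\T$ to~\eqref{double} shows that $\sum_i\epsilon_ir_i(u,v)$ is constant. Put
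\[
\lambda_i=\epsilon_i\,\partial_vr_i,\qquad \mu_j=\sum_{i=1}^4\lambda_i\,y_i^{\,j}\quad(j\ge0),
\]
so that $\mu_0=0$. Let $Y_{ij}$ be an antiderivative of $r\mapsto y_i(r)^j$. The function $\sum_i\epsilon_iY_{ij}(r_i)$ has $v$-derivative $\mu_j$ and $u$-derivative $\mu_{j+1}$. Hence $\partial_u\mu_j=\partial_v\mu_{j+1}$, and so
\[
\partial_v^{\,j}\mu_j=\partial_u^{\,j}\mu_0=0 .
\]
From now on set $u=0$. Then every $\mu_j$ is a polynomial in $v$. Moreover, $x_i(r_i)=v$ and $\lambda_i=\epsilon_i/x_i'(r_i)\ne0$.

\emph{Step 3: the sign obstruction.} Let $Q(v,y)$ be the determinant of the $5\times5$ matrix with rows $(\mu_j,\dots,\mu_{j+4})$ for $j=0,1,2,3$ and last row $(1,y,\dots,y^4)$. It is a polynomial in $(v,y)$. Factoring the matrix through the Vandermonde matrix of $y_1,\dots,y_4,y$ gives
\[
Q(v,y)=\prod_i\lambda_i\ \prod_{i<j}(y_j-y_i)^2\ \prod_i(y-y_i).
\]
So, for small $v$, the $y_i$ are simple roots of $Q(v,\cdot)$. Define
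\[
P(v,y)=\sum_{i=1}^4\lambda_i\,\frac{Q(v,y)-Q(v,y_i)}{y-y_i}.
\]
The difference quotient is a polynomial in $(v,y,y_i)$, and the sum replaces each power $y_i^{\,j}$ by $\mu_j$. Hence $P$ is also a polynomial in $(v,y)$. At $y=y_i$ only the $i$-th term survives, so $P(v,y_i)=\lambda_iQ_y(v,y_i)$, where $Q_y=\partial Q/\partial y$. For $i=1$ and $i=3$ this reads
\begin{align}\label{sign}
x_1'(r)\,P(\gamma(r))=\epsilon_i\,Q_y(\gamma(r))\qquad\text{for $r$ near $r_i^0$}.
\end{align}
Both sides are analytic on $K$. The identity for $i=1$, with sign $+1$, therefore holds on all of $K$. At $r_3^0$ it also holds with sign $-1$. Thus $Q_y(\gamma(r_3^0))=0$, which contradicts the simplicity of the root $y_3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first pass from Lemma~\ref{lem:lie} to measures.

\begin{lemma}\label{lem:prime}
Let $G$ be a non-planar aperiodic normalized curve and $\tilde G$ any normalized curve. Let $\alpha_1\ne\alpha_2$ and $\tilde\alpha_1,\tilde\alpha_2$ be absolutely continuous probability measures on $K$ and $\tilde K$, respectively. Suppose that their images $\nu_c$ under $G$ and $\tilde\nu_c$ under $\tilde G$ have exponential moments, and that the characteristic functions of these images satisfy
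\begin{align}\label{cross}
\psi_1(\omega)\,\tilde\psi_2(\omega)=\psi_2(\omega)\,\tilde\psi_1(\omega)\exp({\rm i}\,\omega^\T e)
\end{align}
for some $e\in\R^m$ and all $\omega$ near $0$. Then $e=0$, and there is a unique $d$ with $\tilde G=G^d$. Moreover, $\tilde\nu_c$ is the translate of $\nu_c$ by $-d$ for $c=1,2$.
\end{lemma}

\begin{proof}
The exponential moments make the characteristic functions real analytic on $\R^m$, so~\eqref{cross} holds everywhere. In Steps 1 and 2 we assume that $\tilde G$ is not straight.

\smallskip\noindent{\bf Step 1: a local analytic correspondence.}
Put $F(s,\tilde s)=G(s)+\tilde G(\tilde s)$. Let $(S,\tilde S)\sim\alpha_1\otimes\tilde\alpha_2$ and $(T,\tilde T)\sim\alpha_2\otimes\tilde\alpha_1$. By~\eqref{cross}, $F(S,\tilde S)$ and $F(T,\tilde T)+e$ have the same distribution. Draw this common value first, and then each pair from its conditional distribution. This couples the pairs so that
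\[
F(S,\tilde S)=F(T,\tilde T)+e\qquad\text{almost surely.}
\]
The map $F$ is an immersion on the open set $\{G'(s)\ne\tilde G'(\tilde s)\}$. Its complement is null, so both pairs lie in this set almost surely. Cover it by countably many open rectangles $R_j$, each with a linear map $\pi_j:\R^m\to\R^2$ such that $\pi_jF$ is an analytic diffeomorphism from $R_j$ onto an open set $V_j$. On the open set $W_j=\{p:\pi_j(F(p)-e)\in V_j\}$ define the analytic map
\[
\Psi_j(p)=(\pi_jF|_{R_j})^{-1}\big(\pi_j(F(p)-e)\big).
\]
When $(T,\tilde T)\in R_j$, we have $(T,\tilde T)=\Psi_j(S,\tilde S)$, and the analytic function $F-F\circ\Psi_j-e$ vanishes at $(S,\tilde S)$. On each of the countably many components of $W_j$, this function either vanishes identically or has a null zero set. The pair $(S,\tilde S)$ has a density and so avoids all these null sets. Almost surely, then, Lemma~\ref{lem:lie} applies on a rectangle around $(S,\tilde S)$, with a map that sends $(S,\tilde S)$ to $(T,\tilde T)$.

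\smallskip\noindent{\bf Step 2: matching the factors.}
If $\tilde G$ were not a translate of $G$, alternative (i) would give $S=T$ almost surely, contrary to $\alpha_1\neq\alpha_2$. Hence $\tilde G=G^d$, and $d$ is unique by aperiodicity. Translating both $\tilde\nu_c$ by $d$ preserves~\eqref{cross}, so we may assume $\tilde G=G$. In alternative (i), equation~\eqref{double} becomes $G(\tilde s)=G(\tilde t)+e$, which forces $e=0$ and $\tilde t=\tilde s$. In alternative (ii), $e=0$ and $(t,\tilde t)=(\tilde s,s)$. Thus $e=0$, and the unordered pairs $\{S,\tilde S\}$ and $\{T,\tilde T\}$ are almost surely equal.

Let $\chi$ be a bounded Borel function and write $\alpha(\chi)=\int\chi\,d\alpha$. Taking expectations of $\chi(S)+\chi(\tilde S)$ and $\chi(S)\chi(\tilde S)$, and using independence within each pair, gives
\[
\alpha_1(\chi)+\tilde\alpha_2(\chi)=\alpha_2(\chi)+\tilde\alpha_1(\chi),\qquad
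\alpha_1(\chi)\,\tilde\alpha_2(\chi)=\alpha_2(\chi)\,\tilde\alpha_1(\chi).
\]
So every $\chi$ satisfies $\alpha_1(\chi)=\alpha_2(\chi)$ or $\alpha_1(\chi)=\tilde\alpha_1(\chi)$. A vector space is not the union of two proper subspaces, and $\alpha_1\ne\alpha_2$. Therefore $\tilde\alpha_1=\alpha_1$, and the first equation gives $\tilde\alpha_2=\alpha_2$.

\smallskip\noindent{\bf Step 3: $\tilde G$ cannot be straight.}
Suppose that $\tilde G'\equiv v$, so $\ell^\T v=1$. By~\eqref{cross}, near $0$ we have $\psi_1(\omega)/\psi_2(\omega)=f(\omega^\T v)\exp({\rm i}\,\omega^\T e)$ for some function $f$. The matrix $H=2I-v\ell^\T$ is invertible, with $Hv=v$ and $\ell^\T H=\ell^\T$. The images of $\nu_1,\nu_2$ under $H$ lie on the normalized curve $HG$, which is not straight. Their characteristic functions $\psi_c(H^\T\omega)$ have ratio $f(\omega^\T v)\exp({\rm i}\,\omega^\T He)$. They therefore satisfy~\eqref{cross} in place of $\tilde\psi_c$, with $e-He$ in place of $e$.

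By Steps 1 and 2, $HG(S)$ has the distribution of a translate of $G(S)$. For $\xi\perp v$ we have $\xi^\T HG(S)=2\xi^\T G(S)$, so $\xi^\T G(S)$ has variance zero. Since $S$ has a density, $\xi^\T G$ is constant for all such $\xi$. Then $G$ is straight, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi_c$, $\tilde\psi_c$, $\varphi_{\bz}$ and $\varphi_{\tilde\bz}$ be the characteristic functions of the aging terms and baselines. Indistinguishability means that
\begin{align}\label{obs}
\psi_c(\omega)\exp({\rm i}\,\omega^\T\bh_c)\,\varphi_{\bz}(\omega)=\tilde\psi_c(\omega)\exp({\rm i}\,\omega^\T\tilde\bh_c)\,\varphi_{\tilde\bz}(\omega).
\end{align}
Take two cohorts $1,2$ with different distributions of $B$. Their stages have different densities. No factor in~\eqref{obs} vanishes near $0$, so dividing the two equations gives~\eqref{cross} with $e=(\tilde\bh_1-\bh_1)-(\tilde\bh_2-\bh_2)$.

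Every other cohort has a distribution of $B$ different from that of cohort $1$ or of cohort $2$, so Lemma~\ref{lem:prime} also applies to that pair. The vector $d$ with $\tilde G=G^d$ is the same for all pairs. Hence $\tilde g(\tilde B)$ has the distribution of $g(B)-d$ in every cohort, and $\tilde\bh_c-\bh_c$ is a constant, which we write as $d-d'$. The analytic function $\psi_1$ is nonzero on a dense set. By continuity,~\eqref{obs} gives $\varphi_{\tilde\bz}(\omega)=\exp({\rm i}\,\omega^\T d')\varphi_{\bz}(\omega)$ everywhere.

Define $\tau(b)=(\ell^\T\tilde g)^{-1}(\ell^\T g(b)-\ell^\T d)$ on the open interval of those $b\in J$ for which this is defined. Since $\ell^\T\tilde g(\tilde B)$ has the distribution of $\ell^\T g(B)-\ell^\T d$, this interval contains $B$ almost surely, and $\tilde B$ has the distribution of $\tau(B)$. The map $\tau$ is strictly increasing and analytic by A1, and $\tilde G=G^d$ gives $\tilde g\circ\tau=g-d$. This proves~\eqref{concl}.

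If both models are calibrated, then $\tau(a)$ is a median of $\tilde B$ among healthy controls of age $a$, so $\tau(a)=a$ on an interval. By analyticity, $\tau$ is the identity. The joint distributions of $(B,\bx)$ then agree by~\eqref{concl} and A3.
\end{proof}

\begin{remark}[Cohort-dependent Gaussian noise]\label{rem:gauss}
Suppose that $g$ and $\tilde g$ are bounded, and that each model adds to $\bz$ an independent centered Gaussian vector whose covariance matrix depends arbitrarily on the cohort. Then~\eqref{cross} acquires a factor $\exp(\omega^\T D\omega)$ with $D$ symmetric. All factors are entire, so the identity holds at $\omega={\rm i}r\xi$ for real $r$ and $\xi$. The logarithms of the other factors are ${\cal O}(|r|)$ there, which forces $\xi^\T D\xi=0$. Thus $D=0$, and Theorem~\ref{thm:main} holds with $\bz$ and $\tilde\bz$ read as the total noise in each cohort.
\end{remark}

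\section{Proof of Theorem~\ref{thm:planar}}\label{app:planar}

Take $\ell=(1,0)$ and choose the units so that the two ages are $c=\pm1$. For $\kappa>0$ let $G_\kappa(s)=(s,\kappa s^2)$, and let $\nu^\kappa_c$ be the distribution of $G_\kappa(S)$ for $S\sim{\cal N}(c,1/\kappa)$. It has an exponential moment. A Gaussian integral gives its characteristic function:
\[
\psi_c^\kappa(\omega)=(1-2{\rm i}\omega_2)^{-1/2}\exp\left(\frac{(c\sqrt\kappa+{\rm i}\omega_1/\sqrt\kappa)^2}{2(1-2{\rm i}\omega_2)}-\frac\kappa2\right).
\]
The ratio $\psi^\kappa_{+1}/\psi^\kappa_{-1}=\exp\big(2{\rm i}\omega_1/(1-2{\rm i}\omega_2)\big)$ does not depend on $\kappa$. Consequently
\begin{align}\label{swap}
\nu_c^\kappa*\nu_{-1}^{\kappa'}=\nu_c^{\kappa'}*\nu_{-1}^{\kappa}\qquad\text{for }c=\pm1\text{ and all }\kappa,\kappa'>0.
\end{align}
The first model has trajectory $G_\kappa$, brain age $B=S$ and baseline distribution $\nu^{\kappa'}_{-1}$. The second exchanges $\kappa$ and $\kappa'$. They are indistinguishable by~\eqref{swap}. The squared correlation between $B$ and the first feature is $\kappa'/(\kappa+\kappa')$ in the first and $\kappa/(\kappa+\kappa')$ in the second. Take $\kappa=\varepsilon$ and $\kappa'=1-\varepsilon$.

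For the calibrated pair, give the cohort of age $a\in(0,1)$ the stage distribution $a\,{\cal N}(1,1/\kappa)+(1-a)\,{\cal N}(-1,1/\kappa)$, and likewise for $\kappa'$. By linearity of~\eqref{swap}, the models remain indistinguishable. With $\Phi$ the standard normal distribution function, the unique median $s$ of the stage solves
\[
a=W_\kappa(s):=\frac{\Phi(\sqrt\kappa(s+1))-\tfrac12}{\Phi(\sqrt\kappa(s+1))-\Phi(\sqrt\kappa(s-1))}.
\]
The derivative $W_\kappa'(s)$ is a positive multiple of $R(\sqrt\kappa(s+1))-R(\sqrt\kappa(s-1))$, where $R=(\Phi-\frac12)/\Phi'$. Since $R'(x)=1+xR(x)\ge1$, we have $W_\kappa'>0$ on $\R$. Setting $B=W_\kappa(S)$ and $g=G_\kappa\circ W_\kappa^{-1}$, and likewise for $\kappa'$, calibrates both models and preserves A1--A3. \qed

\section{Proof of Theorem~\ref{thm:modes}}\label{app:modes}

Write ${\cal T}(s)$ and $\tilde{\cal T}(\tilde s)$ for the tangent spaces, and define translates using $L$ in place of $\ell^\T$. A free map has different tangent spaces at different points, so $G^d=G^{d'}$ implies $d=d'$. For fixed $\tilde s$, the $k$-dimensional space $\tilde{\cal T}(\tilde s)$ cannot meet $k+1$ independent spaces ${\cal T}(s)$ nontrivially. By analyticity, $F(s,\tilde s)=G(s)+\tilde G(\tilde s)$ is therefore an immersion outside a null set.

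We prove the analogue of Lemma~\ref{lem:lie} on a box $U$ where $F$ is an immersion. Differentiating~\eqref{double} gives
\begin{align}\label{spaces}
{\cal T}(s)\oplus\tilde{\cal T}(\tilde s)={\cal T}(t)\oplus\tilde{\cal T}(\tilde t).
\end{align}
If $t\equiv s$, we have (i). If $\tilde t\equiv\tilde s$, then $G=G^e$, so $e=0$ and again (i) holds. Otherwise, shrink $U$ so that the ranges of $s$ and $t$ are disjoint, and so are those of $\tilde s$ and $\tilde t$. By dimension, the space~\eqref{spaces} then equals ${\cal T}(s)\oplus{\cal T}(t)$.

Suppose that $t=t(s,\tilde s)$ and $t'=t(s',\tilde s)$ were different. Then $s,s',t,t'$ would be four distinct points, and $\tilde{\cal T}(\tilde s)$ would lie in both ${\cal T}(s)\oplus{\cal T}(t)$ and ${\cal T}(s')\oplus{\cal T}(t')$. This contradicts freeness. Thus $t$ depends only on $\tilde s$, and by symmetry $\tilde t$ depends only on $s$. Separating variables as in Case 2 of Lemma~\ref{lem:lie} gives (ii), which extends to the original box by analyticity.

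Steps 1 and 2 of Lemma~\ref{lem:prime} now apply with boxes in $\R^{2k}$ and projections $\pi_j:\R^m\to\R^{2k}$. The first two paragraphs of the proof of Theorem~\ref{thm:main} complete the argument. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Let $\varphi_{\bz}$ now denote the characteristic function of the centered baseline. The centered features have characteristic function $\varphi_c=\varphi_{\bz}\psi_c^{\theta_0}$. Let $M$ be~\eqref{contrast} with $\varphi_c$ in place of $\hat\varphi_c$. It is continuous and vanishes at $\theta_0$. If $M(\theta)=0$, then $\psi_1^{\theta_0}\psi_2^\theta=\psi_2^{\theta_0}\psi_1^\theta$ near $0$. This is~\eqref{cross} for the uncentered aging terms, with a suitable $e$. Lemma~\ref{lem:prime} gives $\psi_c^\theta=\psi_c^{\theta_0}$, so $\theta=\theta_0$.

For $\|\omega\|\le1$, centering at the sample mean $\bar\bx_c$ instead of $\E_c\bx$ changes the empirical characteristic function by at most $\|\bar\bx_c-\E_c\bx\|$. Hence $\E\|\hat\varphi_c-\varphi_c\|\le(1+\sqrt{\operatorname{tr}\bC_c})/\sqrt n$. Also $\sup_\theta|\hat M-M|\le\sum_c\|\hat\varphi_c-\varphi_c\|$. Since $\hat M(\hat\theta)\le\hat M(\theta_0)$, we obtain
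\begin{align}\label{risk}
\E\,M(\hat\theta)\le\frac{2}{\sqrt n}\sum_{c=1}^2\big(1+\sqrt{\operatorname{tr}\bC_c}\big).
\end{align}
Compactness and uniqueness of the zero of $M$ give consistency.

For the rate, fix $r\in(0,1]$ such that $\varphi_{\bz}\ne0$ on $\|\omega\|\le r$. Call an interior point $\theta$ \emph{regular} if, for every direction $v\ne0$ in parameter space, $\psi_1^\theta\,\partial_v\psi_2^\theta-\psi_2^\theta\,\partial_v\psi_1^\theta$ is not identically zero on that ball. The regular points form an open set. At a regular $\theta_0$, the map $\theta\mapsto\varphi_1\psi_2^\theta-\varphi_2\psi_1^\theta$ into $L^2$ has an injective derivative. Hence $M(\theta)\ge\beta\|\theta-\theta_0\|$ for some $\beta>0$, first near $\theta_0$ and then, decreasing $\beta$, on all of $\Theta$ by compactness. The rate follows from~\eqref{risk}.

It remains to show that the regular points are dense. Inside any open subset of $\Theta$, choose an open ball $O$ and $0<r'\le r$ such that $\psi_1^\theta(\omega)\neq0$ for $\theta\in O$ and $\|\omega\|\le r'$. The real and imaginary parts of $\theta\mapsto\psi_2^\theta(\omega)/\psi_1^\theta(\omega)$, for $\|\omega\|\le r'$, are $C^1$ functions. They separate the points of $O$ by Lemma~\ref{lem:prime}. Take a point where the span of their gradients has maximal dimension, and select functions whose gradients form a basis of that span. By maximality, the selected gradients span all the others nearby. If the span were not the whole space, the common level set of the selected functions would contain a nonconstant $C^1$ curve along which all the functions are constant. This contradicts separation, so the point is regular. \qed

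\end{document}
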